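\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\soph}{\mathrm{soph}}
\newcommand{\csoph}{\mathrm{csoph}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hstr}{h^{\mathrm{str}}}
\newcommand{\Dstr}{\Delta^{\mathrm{str}}}

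\title{Lossless Symmetry:\\[4pt]
\large Which Ambient Groups See Every Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The orbits of the subgroups of an ambient group $G\le\Sym(\{0,1\}^n)$ form
a class of models for algorithmic statistics. Banerjee showed that this
class loses nothing when $G$ is the full symmetric group, and can lose
almost everything when $G=\GL(n,2)$. We determine the worst-case loss of
every ambient group computable from $n$, up to an absolute constant factor
and an additive $O(\log n)$. For transitive $G$ it is the least cost of a
chain of block systems. A step that splits each block into $m$ parts costs
about $\log\log m$ if $G$ induces independent alternating groups on the
parts, and $\log m$ otherwise. This characterises the groups whose
structure function agrees with Kolmogorov's on all strings up to
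$O(\log n)$. They include iterated wreath products of boundedly many
symmetric groups, whereas every solvable group loses $\Omega(n)$ bits. A
second formula, of the same accuracy, gives the loss for strong models: a
transitive group recovers them up to $O(\log n)$ exactly when a single
alternating step has $m\ge2^n/\poly(n)$. The method also answers Banerjee's
question on the rigidity of linear symmetric partitions.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Models and orbits}

In algorithmic statistics a model for a string $x$ is a finite set
$S\ni x$, judged by its complexity $C(S)$ and its size. The structure
function $h_x$ records the best trade-off between the
two~\cite{GTV,VV04}. One may restrict the sets that are allowed, and so
obtain a structure function for each model class~\cite{VV10}. One may also
require the model to be computable from $x$ by a short total program. Such
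models are called strong~\cite{V16}, and they are close to cells of simple
partitions~\cite{M16}.

Banerjee~\cite{B26} derives a model class from a group. Fix an
\emph{ambient group} $G$ of permutations of $X=\{0,1\}^n$ and admit only the
orbits of its subgroups. This gives a structure function $h^G_x$. Requiring
the whole orbit partition to have complexity at most $\varepsilon$ gives a
strong version $h^G_{x,\varepsilon}$.

\subsection{Two extremes}

Two kinds of ambient group are treated in~\cite{B26}. The group $\Sym(X)$
recovers all models, and its cheap partitions recover the strong
ones~\cite[Theorem~5.1]{B26}. For $\GL(n,2)$, and for any group of order
$2^{\poly(n)}$, there are strings with a simple sufficient statistic whose
orbit models are as poor as possible~\cite[Theorem~8.2 and the remark after
Corollary~8.3]{B26}. The second result is a counting argument, and it
suggests that the order of $G$ is what matters.

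The order does not decide the matter. Put $m=2^{n/2}$. We shall see that
$\Sym(m)\wr\Sym(m)$ loses only $O(\log n)$ bits on every string, while some
much larger transitive groups lose about $\sqrt n$. The actions on blocks do
not decide it either. The product $\Sym(m)\times\Sym(m)$, acting on the same
$m\times m$ grid, also permutes the rows arbitrarily and the entries of any
one row arbitrarily, but it loses a linear number of bits.

\subsection{The question and the results}

We ask: \emph{how much does a given ambient group lose in the worst case,
and which groups lose nothing?} Let $\Delta(G)$ be the least shift that
brings $h^G_x$ below $h_x$ for all $x$, and let $\Dstr(G)$ be its analogue
for strong models (Definition~\ref{def:loss}). Throughout, $G$ is computable
from $n$.

The answer is in terms of \emph{towers}, that is, chains of block systems.
A step of a tower splits each block into $m$ parts. It is \emph{free} if
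$m\ge7$ and $G$ can permute the parts of each block by an arbitrary even
permutation, independently in different blocks. A free step costs
$\log\log2m$, and any other step costs $\log m$. For transitive $G$, let
$w(G)$ be the least cost of a tower and let $s(G)=n-\log m^*$, where $m^*$ is
the largest $m$ of a free step, or $1$ if there is none.
Definition~\ref{def:tower} extends both to intransitive groups.

\begin{enumerate}[label=(\arabic*)]
\item \emph{An extremal problem} (Section~\ref{sec:extremal}). The largest
increase in coarse sophistication caused by restricting to orbit models
equals, up to $O(\log n)$, a number $\gamma(G)$ whose definition involves no
Kolmogorov complexity.
\item \emph{The tower theorem} (Sections~\ref{sec:steps}--\ref{sec:towers}).
For every finite permutation group, $\gamma(G)$ and $w(G)$ agree up to an
absolute constant factor.
\item \emph{Lossless groups} (Section~\ref{sec:lossless}).
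$\Delta(G)=\Theta(w(G))\pm O(\log n)$. So $h^G_x=h_x$ up to $O(\log n)$ for
all $x$ if and only if $w(G)=O(\log n)$. Such a group has an alternating
composition factor of degree $2^{\Omega(n)}$.
\item \emph{Strong models} (Section~\ref{sec:strong}).
$\Dstr(G)=\Theta(s(G))\pm O(\log n)$. Thus each half
of~\cite[Theorem~5.1]{B26} has a converse, and the two converses describe
different classes of groups. We also answer~\cite[Question~7.3]{B26} in the
affirmative.
\end{enumerate}
We do not determine the best constant factors in (2)--(4).

The inequality $\gamma\lesssim w$ is a version of a familiar pigeonhole
principle: a set of leaves of a tree has a large subset with uniform
branching. See Bourgain~\cite{Bo10} and, for a related statement connected
with Kolmogorov complexity, Alon et al.~\cite{ANSTV}. Our main work is the
converse. It says that if the orbits of the subgroups of $G$ approximate
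every set, then a tree with mostly free steps accounts for this, up to
polynomial losses. Britnell and Wildon~\cite{BW} study a different property
of orbit partitions, closure under joins and meets, in which wreath products
also appear. Apart from the two extremes in~\cite{B26}, we know of no earlier
result on the present question. The proofs do not use the classification of
finite simple groups.

\section{Preliminaries}

\subsection{Orbit models and their loss}

Logarithms are binary, $C$ is plain complexity, and $\min\emptyset=\infty$.
In statements about strings, $X=\{0,1\}^n$ and $G=G_n\le\Sym(X)$ is
computable from $n$. The constants in $O(\log n)$ may depend on the universal
machine and on the program for $G_n$. We write $a\lesssim b$ if $a$ is at
most an absolute constant times $b$.

Following~\cite{B26}, a non-empty set is \emph{homogeneous} if it is an orbit
of a subgroup of $G$, and $\Par_G$ is the set of orbit partitions of
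subgroups of $G$. Put
\begin{align*}
h_x(\alpha)&=\min\{\log|S| : x\in S\subseteq X,\ C(S)\le\alpha\},\\
h^G_x(\alpha)&=\min\{\log|B| : x\in B\text{ homogeneous},\ C(B)\le\alpha\},\\
h^G_{x,\varepsilon}(\alpha)&=\min\{\log|B| : x\in B\in p\in\Par_G,\
C(p)\le\varepsilon,\ C(p,B)\le\alpha\}.
\end{align*}
The second line agrees with the definition in~\cite{B26} up to an $O(1)$
shift, by Corollary~4.3 there. We write $h^{\Sym}_{x,\varepsilon}$ for the
case $G=\Sym(X)$, in which every partition is allowed.

A model $S\ni x$ is \emph{$\varepsilon$-strong} if a total program of length
at most $\varepsilon$ maps $x$ to $S$. The structure function over such
models is $\hstr_{x,\varepsilon}$. It equals $h^{\Sym}_{x,\varepsilon}$ up to
$O(\varepsilon+\log n)$ shifts~\cite{M16}, \cite[Theorem~5.1]{B26}.

A model is \emph{sufficient} if $C(S)+\log|S|\le C(x)+c\log n$, for a fixed
and sufficiently large $c$. The least complexity of a sufficient model is
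$\soph(x)$, and $x$ is \emph{stochastic} if $\soph(x)=O(\log n)$. We also use
the finite-set form of the \emph{coarse sophistication} of Antunes and
Fortnow~\cite{AF09},
\[
  \csoph(x)=\min_{x\in S\subseteq X}\big(2C(S)+\log|S|\big)-C(x).
\]
Restricting to homogeneous sets defines $\soph^G$ and $\csoph^G$.

\begin{definition}\label{def:loss}
The \emph{loss} $\Delta(G)$ and the \emph{strong loss} $\Dstr(G)$ are the
least integers $\delta\ge0$ such that, respectively,
\[
  h^G_x(\alpha+\delta)\le h_x(\alpha)+\delta,\qquad
  h^G_{x,\varepsilon+\delta}(\alpha+\delta)\le
  h^{\Sym}_{x,\varepsilon}(\alpha)+\delta
\]
for all $x,\alpha,\varepsilon$. The family $(G_n)$ is \emph{lossless} if
$\Delta(G)=O(\log n)$, and \emph{strongly lossless} if $\Dstr(G)=O(\log n)$.
\end{definition}

The discrete partition shows that both losses are at most $n+O(\log n)$.

\subsection{Steps and towers}

Let $G$ be transitive on a finite set $X$, with point stabiliser $H$. Block
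systems correspond to subgroups $H\le V\le G$: the blocks have size $|V:H|$
and are indexed by $G/V$. Write $G[V]$ for the permutation group that $G$
induces on $G/V$.

\begin{definition}\label{def:tower}
A \emph{step} is a pair $V<W$ of subgroups containing $H$. Its \emph{degree}
is $m=|W:V|$, and its \emph{local group} $P(V,W)$ is the group induced by $W$
on $W/V$. The step is \emph{free} if $m\ge7$ and
\[
  G[V]\ \ge\ \prod_F\Alt(F),
\]
where $F$ runs over the fibres of $G/V\to G/W$. Its \emph{cost} is
$\log\log2m$ if it is free and $\log m$ otherwise.

A \emph{tower} is a chain $H=V_0<\dots<V_k=G$, and its cost is the sum of the
costs of its steps. Let $w(G)$ be the least cost of a tower. Let
$s(G)=\log(|X|/m^*)$, where $m^*$ is the largest degree of a free step, or
$1$ if there is none. If $G$ has $r$ orbits $Y$, on which it induces the
groups $G^Y$, put
\[
  w(G)=\log r+\max_Yw(G^Y),\qquad s(G)=\log r+\max_Ys(G^Y).
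\]
\end{definition}

Every step of degree $m$ costs at most $\log m$, since $\log 2m\le m$.

\subsection{Results used}

The one deep fact we need is the following.

\begin{theorem}[\cite{Ba81,Ba82,Py93}]\label{thm:BP}
A primitive group $P$ of degree $m$ that does not contain $\Alt(m)$ satisfies
$\log|P|\lesssim\sqrt m\log^2m$.
\end{theorem}

We also use these standard facts; see~\cite{DM96}. The centraliser of a
transitive group is semiregular. For $m\ge5$, $\Alt(m)$ has no proper
subgroup of index less than $m$. For $m\ge7$, all its automorphisms are
induced by $\Sym(m)$. If $R_1,\dots,R_k$ are distinct normal subgroups of a
group $N$ and each $N/R_i$ is non-abelian simple, then $N$ maps onto
$\prod_iN/R_i$.

Finally, a sum $Z$ of independent random variables with values in $[0,1]$
obeys the Chernoff bound
\begin{equation}\label{eq:chernoff}
  \Pr[Z\ge t]\le2^{-t}\qquad\text{for }t\ge6\,\mathbb EZ .
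\end{equation}

\section{The loss as an extremal problem}
\label{sec:extremal}

A homogeneous set $B$ is a good substitute for $S$ when $S\cap B$ is a large
part of both. So the relevant quantity is $|S\cap B|^2/(|S||B|)$. It behaves
better along block systems if $S$ is replaced by a weight function. Write
$f(B)=\sum_{x\in B}f(x)$ and $\|f\|^2=\sum_xf(x)^2$.

\begin{definition}
Let $G$ act on a finite set $X$. A function $f\colon X\to[0,\infty)$ is
\emph{thin} if $f(B)\le\sqrt{|B|}$ for every homogeneous $B$. Put
\[
  \Lambda(G)=\max\{\|f\|^2: f\text{ thin}\},\qquad\gamma(G)=\log\Lambda(G).
\]
\end{definition}

Singletons are homogeneous, so thin functions are bounded by $1$, and
$1\le\Lambda(G)\le|X|$.

\begin{lemma}[Sets and weights]\label{lem:sets}
Let $|X|=2^n$ and $\Lambda=\Lambda(G)$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every non-empty $R\subseteq X$ there is a homogeneous $B$ with
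$|R\cap B|^2\ge|R||B|/\Lambda$.
\item There is a non-empty $S\subseteq X$ with
$|S\cap B|^2\le(4n+4)|S||B|/\Lambda$ for every homogeneous $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t$ be the maximum of $|R\cap B|/\sqrt{|B|}$. The function
$\mathbf 1_R/t$ is thin, so $|R|/t^2\le\Lambda$.

(ii) Let $f$ be thin with $\|f\|^2=\Lambda$. The points with
$f^2\le2^{-n-1}$ contribute at most $1/2\le\Lambda/2$ to this sum. So for
some $k\in\{0,\dots,n\}$ the set $S=\{2^{-k-1}<f^2\le2^{-k}\}$ has
$2^{-k}|S|\ge\Lambda/(2n+2)$. For homogeneous $B$ we get
$|S\cap B|^2\le2^{k+1}f(B)^2\le2^{k+1}|B|\le(4n+4)|S||B|/\Lambda$.
\end{proof}

\begin{theorem}[Combinatorial form of the loss]\label{thm:comb}
Up to additive terms $O(\log n)$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\max_{x\in X}\big(\csoph^G(x)-\csoph(x)\big)=\gamma(G)$;
\item $\gamma(G)/3\le\Delta(G)\le\gamma(G)$ and $\gamma(G)/3\le\Dstr(G)$;
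\item some stochastic string $x$ has $\soph^G(x)\ge\gamma(G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Given $S\ni x$, cover it greedily. Put $R_0=S$. While
$R_k\ne\emptyset$, let $B_k$ be the first homogeneous set maximising
$|R_k\cap B|^2/|B|$, and put $R_{k+1}=R_k\setminus B_k$. Let
$a_k=\lfloor\log(|R_k|/|R_k\cap B_k|)\rfloor$. By Lemma~\ref{lem:sets}(i),
\[
  |R_k\cap B_k|\le|B_k|\le\Lambda\,|R_k\cap B_k|^2/|R_k| .
\]
Hence $a_k\le\gamma$ and $|B_k|\le\Lambda4^{-a_k}|S|$. A stage with $a_k=a$
removes more than a $2^{-a-1}$ fraction of what remains, so there are at most
$n2^{a+1}$ such stages. The process is computable from $S$. Some $B=B_k$
contains $x$, and we describe it by $S$, by $a=a_k$ and by its position among
the stages with this value. Thus
\[
  C(B)\le C(S)+a+O(\log n),\qquad\log|B|\le\log|S|+\gamma-2a,\qquad
  0\le a\le\gamma .
\]
This gives the upper bounds in (i) and (ii).

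\emph{Lower bounds.} Let $S$ be the first non-empty set minimising
$\max_B|S\cap B|^2/(|S||B|)$. Then $C(S)=O(\log n)$, and $S$ satisfies
Lemma~\ref{lem:sets}(ii). Choose $x\in S$ with $C(x)\ge\log|S|-1$. Then
$C(x)=\log|S|\pm O(\log n)$, so $x$ is stochastic and
$\csoph(x)\le O(\log n)$. Every homogeneous $B\ni x$ satisfies
$C(x)\le C(B)+\log|S\cap B|+O(\log n)$. Doubling this inequality and using
Lemma~\ref{lem:sets}(ii), we obtain
\begin{equation}\label{eq:witness}
  2C(B)+\log|B|\ \ge\ \log|S|+\gamma-O(\log n).
\end{equation}
This proves the lower bound in (i). Applied to a sufficient $B$, it proves
(iii).

For (ii), note that $S$ is a cell of a partition of complexity $O(\log n)$.
So if $\delta$ is either $\Delta(G)$ or $\Dstr(G)$, there is a homogeneous
$B\ni x$ with $C(B)\le\delta+O(\log n)$ and $\log|B|\le\log|S|+\delta$. Now
\eqref{eq:witness} gives $3\delta\ge\gamma-O(\log n)$.
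\end{proof}

\section{The cost of one step}
\label{sec:steps}

This section and the next concern arbitrary finite permutation groups. All
their constants are absolute.

\subsection{Orbits and block systems}

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\Lambda(G)=\sum_Y\Lambda(G^Y)$, summed over the orbits of $G$.
\item If $G$ has degree $m\ge2$, then $\gamma(G)\gtrsim\log\log2m\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each homogeneous set lies in one orbit, so thinness is a separate
condition on each orbit.

(ii) The function $f(k)=\sqrt k-\sqrt{k-1}$ on $\{1,\dots,m\}$ is decreasing,
so any $b$ of its values sum to at most $\sqrt b$. It is therefore thin for
every group. Since $f(k)\ge1/(2\sqrt k)$, we have
$\|f\|^2\ge\max(4-2\sqrt2,\frac14\ln m)$, and $4-2\sqrt2>1$.
\end{proof}

The test vector in (ii) is classical; compare Green's work on the width of
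transitive sets~\cite{Gr20}.

\begin{proposition}[One step]\label{prop:step}
Let $G$ be transitive and let $V<W$ be a step of degree $m$. Then
\[
  \gamma(P(V,W))\ \le\ \gamma(G[V])-\gamma(G[W])\ \le\ 2\log m .
\]
If the step is free, the upper bound improves to $\log\log2m$.
\end{proposition}

\begin{proof}
Let $\pi\colon G/V\to G/W$ be the projection, and put
$\Lambda'=\Lambda(G[W])$.

\emph{Lower bound.} Take an extremal thin function $g$ on $G/W$. The
stabiliser of a fibre $\pi^{-1}(y)$ induces on it a copy of $P(V,W)$; take an
extremal thin function $f_y$ for this group. Put
$f(x)=g(\pi x)f_{\pi x}(x)$. If $B$ is an orbit of $U\le G$, then so is
$\pi B$. The sets $B\cap\pi^{-1}(y)$ with $y\in\pi B$ are orbits of the
stabilisers $U_y$ and have a common size $b$. Hence
$f(B)\le\sqrt b\,g(\pi B)\le\sqrt{|B|}$. So $f$ is thin, and
$\|f\|^2=\Lambda'\Lambda(P(V,W))$.

\emph{Upper bound.} Let $f$ be thin on $G/V$. For $1\le k\le m$, let
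$\varphi_k(y)$ be the sum of the $k$ largest values of $f$ on $\pi^{-1}(y)$.
Let $A\subseteq G/W$ be an orbit of $U\le G$. Each $U$-orbit in $\pi^{-1}A$
maps onto $A$, so there are at most $m$ of them. Their total size is $m|A|$,
so Cauchy--Schwarz gives $\varphi_m(A)\le m\sqrt{|A|}$. Thus $\varphi_m/m$ is
thin, and $\|f\|^2\le\|\varphi_m\|^2\le m^2\Lambda'$.

\emph{Free steps.} Let $B$ consist of any $k$ points from each fibre over
$A$. We claim that $B$ is homogeneous. Given $x,x'\in B$, take $u\in U$ with
$u\pi x=\pi x'$. The set $uB$ also has $k$ points in each fibre over $A$. The
alternating group of a fibre is transitive on the pairs consisting of a
$k$-subset and one of its points. So some $v\in\prod_F\Alt(F)$ has $vuB=B$
and $vux=x'$, which proves the claim.

It follows that $\varphi_k/\sqrt k$ is thin for every $k$. The $k$th largest
value of $f$ over $y$ is at most $\varphi_k(y)/k$. Therefore
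\[
  \|f\|^2\le\sum_{k=1}^m\frac{\|\varphi_k\|^2}{k^2}
  \le\Lambda'\sum_{k=1}^m\frac1k\le\Lambda'\log2m .\qedhere
\]
\end{proof}

\begin{corollary}[Additivity]\label{cor:add}
Let $G$ be transitive. Then $\gamma(G)\le2w(G)$, and for any steps
$V_1<W_1\le V_2<W_2\le\cdots$ we have
$\sum_i\gamma(P(V_i,W_i))\le\gamma(G)$.
\end{corollary}

\begin{proof}
Sum Proposition~\ref{prop:step} along a tower, using $\gamma(G[G])=0$. For
the first claim take a cheapest tower. For the second take one that contains
the given steps, and use $\gamma\ge0$ for its other steps.
\end{proof}

\subsection{Two sources of loss}

The next lemma is well known, with better constants.

\begin{lemma}\label{lem:gen}
A transitive group of degree $m\ge2$ has a transitive subgroup with at most
$3\log m$ generators.
\end{lemma}

\begin{proof}
Let $A$ be the orbit of a fixed base point under the generators chosen so
far, and let $\beta$ be the density of its complement. For a uniformly random
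group element $g$, the complement of $A\cup gA$ has expected density
$\beta^2$. So some new generator replaces $\beta$ by at most $\beta^2$. After
$\lceil2\log m\rceil\le3\log m$ choices, $\beta\le(1-1/m)^{m^2}<1/m$.
\end{proof}

We now apply the random-set argument of~\cite[Theorem~8.2]{B26}, in a form
that has no additive error and so can be summed over many steps.

\begin{lemma}[Counting]\label{lem:count}
Every permutation group $P$ of degree $m\ge2$ satisfies
$\gamma(P)\gtrsim\log\big(m/\log(2|P|)\big)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gen}, a homogeneous set is specified by one point and
$\lfloor3\log m\rfloor$ elements of $P$. So there are at most $2^\lambda$ of
them, where $\lambda=3\log m\cdot\log(2|P|)\ge3$. We show that
$\Lambda(P)\ge\sqrt{m/\lambda}/72$, and may assume that the right side
exceeds $1$.

Put each point into $S$ independently with probability
$\rho=\sqrt{\lambda/m}$. By~\eqref{eq:chernoff}, with probability at least
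$1-2^{-5\lambda}$ every homogeneous $B$ has
$|S\cap B|\le6\max(\rho|B|,\lambda)$. By Chebyshev's inequality,
$|S|\ge\rho m/2$ with probability at least $1-4/(\rho m)>1/2$. Fix $S$ with
both properties. Then
$|S\cap B|^2/|B|\le\max(36\rho^2m,6\lambda)=36\lambda$. So
$\mathbf 1_S/(6\sqrt\lambda)$ is thin, and
$\Lambda(P)\ge\rho m/(72\lambda)=\sqrt{m/\lambda}/72$.

Consequently $\log(m/\log(2|P|))\le2\gamma(P)+\log\log m+O(1)$. The last two
terms are $\lesssim\gamma(P)$ by Lemma~\ref{lem:basic}(ii).
\end{proof}

The first source of loss is a pair of coordinates that the group must permute
separately.

\begin{lemma}[Grids]\label{lem:grid}
Let $m\ge2$ and $a\ge1$, and let $P\le\Sym(m)\times\Sym(a)$ act on the
$m\times a$ grid. Then $\gamma(P)\gtrsim\log\min(m,a)+\log\log2m$.
\end{lemma}

\begin{proof}
With $M=\max(m,a)$ we have $\log(2|P|)\le3M\log M$. So
\[
  \log\min(m,a)\le\log\frac{ma}{\log(2|P|)}+\log(3\log M).
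\]
Apply Lemmas~\ref{lem:count} and~\ref{lem:basic}(ii) in degree $ma$.
\end{proof}

The second source is a chief factor that does not act as a natural
alternating group.

\begin{lemma}[Other actions]\label{lem:other}
Let $P$ have degree $m\ge2$ and a transitive normal subgroup $M$ that is a
direct product of isomorphic simple groups. Then either $m\ge7$ and
$M=\Alt(m)$, or $\gamma(P)\gtrsim\log m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(ii) we may assume that $m\ge7$ and $M\ne\Alt(m)$.
We first show that $\log|M|\lesssim\sqrt m\log^3m$. If $M$ is abelian then
$|M|=m$. So let $M=T_1\times\dots\times T_l$, with the $T_i$ non-abelian
simple. We claim that $\log|T_1|\lesssim\sqrt m\log^2m$.

Suppose $T_1$ is intransitive. Its orbits are blocks for $M$, of some size
$b$. Then $T_1$ acts faithfully on $b$ points, and some $T_j$ acts faithfully
on the $m/b$ blocks. Hence $|T_1|\le\lfloor\sqrt m\rfloor!$.

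Suppose $T_1$ is transitive and $l\ge2$. Then $T_2$ is semiregular, so
$|T_1|=|T_2|\le m$.

Suppose $l=1$. Then $M$ acts faithfully and primitively on some system of
$a\ge2$ blocks, possibly singletons. The claim follows from
Theorem~\ref{thm:BP} unless $a\ge7$ and $M$ acts on the blocks as $\Alt(a)$.
In that case $a<m$, and the block stabiliser $\Alt(a-1)$ is transitive on
$m/a>1$ points. So $m/a\ge a-1$, and $|M|\le a!$ gives the claim.

The orbits of any subproduct of the $T_i$ are blocks for $M$. If there is
more than one, adding a suitable factor at least doubles their size. So some
subproduct of at most $\log m$ factors is transitive. The product of the
other factors centralises it and has order at most $m$. Thus
$|M|\le m|T_1|^{\log m}$, which gives the bound on $M$.

By Lemma~\ref{lem:gen}, at most $3\log m$ elements $t_i\in M$ generate a
transitive group. An element $g\in P$ is determined by the image of one point
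and the conjugates $gt_ig^{-1}\in M$. Hence $|P|\le m|M|^{3\log m}$, and
$\log|P|\lesssim\sqrt m\log^4m$. Lemmas~\ref{lem:count}
and~\ref{lem:basic}(ii) finish the proof.
\end{proof}

\section{The tower theorem}
\label{sec:towers}

It remains to build a cheap tower from the assumption that $\gamma(G)$ is
small. An arbitrary chain of block systems will not do. Let $J$ be an
iterated wreath product of large symmetric groups, and let $J\times\F_2$ act
on two copies of the domain of $J$. If the coarsest partition in the tower
separates the two copies, then none of the steps of $J$ is free. If instead
the finest step separates them, all the steps of $J$ are free. So we shall
choose the tower one step at a time, and charge its cost to the two sources
of loss above.

\subsection{Maximal steps}

Let $G$ be transitive with point stabiliser $H$, and fix a chief series
$G=N_0>N_1>\dots>N_d=1$. For $H\le V\le G$ put
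\[
  V^{(i)}=(V\cap N_{i-1})N_i=VN_i\cap N_{i-1},\qquad
  v_i(V)=|V^{(i)}:H^{(i)}| .
\]
Each $v_i$ is monotone in $V$. Since $|V|=\prod_i|V^{(i)}:N_i|$, we have
$|V:H|=\prod_iv_i(V)$. Put $m_i=v_i(G)=|HN_{i-1}:HN_i|$.

When $m_i>1$, the pair $HN_i<HN_{i-1}$ is a step. The image $M_i$ of
$N_{i-1}$ in its local group is transitive and normal, and it is permutation
isomorphic to the group induced by $N_{i-1}$ on $N_{i-1}/H^{(i)}$. It is a
quotient of the chief factor $N_{i-1}/N_i$, and hence a direct product of
isomorphic simple groups. Call the index $i$ \emph{natural} if $m_i\ge7$ and
$M_i=\Alt(m_i)$, and put
\[
  q(V)=\prod_{i\text{ not natural}}v_i(V).
\]
The function $q$ is monotone and $q(H)=1$. By Lemma~\ref{lem:other} and
Corollary~\ref{cor:add},
\begin{equation}\label{eq:q}
  \log q(G)\lesssim\gamma(G).
\end{equation}

Call a step $V<V'$ \emph{maximal} if $V$ is a maximal subgroup of $V'$. A
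maximal step is either paid for by $q$, or is a copy of a free step higher in
the subgroup lattice. The second alternative is a form of the familiar fact
that linked simple factors act diagonally (Scott's lemma~\cite{Sc80}).

\begin{proposition}[Maximal steps]\label{prop:max}
Let $V<V'$ be a maximal step of degree $m$. Then at least one of the
following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $m=q(V')/q(V)$.
\item There is a free step $E<L$ of degree $m$ with $V'\le L$ and
$V'\cap E=V$.
\end{enumerate}
\end{proposition}

\begin{proof}
The subgroups $V(V'\cap N_i)$, $0\le i\le d$, descend from $V'$ to $V$. By
maximality there is a $j$ with
\[
  V'=V(V'\cap N_{j-1}),\qquad V'\cap N_j\le V .
\]
For $i>j$ this gives $V'\cap N_{i-1}=V\cap N_{i-1}$, and for $i<j$ it gives
$V'N_i=VN_i$. So $v_i(V')=v_i(V)$ for $i\ne j$, and $m=v_j(V')/v_j(V)$. If
$j$ is not natural, (a) holds.

Suppose $j$ is natural. Write $N=N_{j-1}$ and $Q=H^{(j)}$, and let $R$ be the
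core of $Q$ in $N$. Then $N/R\cong\Alt(m_j)$, and $Q/R$ is a point
stabiliser. In particular $Q$ is maximal in $N$. From
$Q\le V^{(j)}<(V')^{(j)}\le N$ we get
\[
  V^{(j)}=Q,\qquad(V')^{(j)}=N,\qquad m=m_j .
\]
Let $E$ and $L$ be the normalisers in $G$ of $Q$ and $R$, respectively. The
group $V$ normalises $V^{(j)}$, so $V\le E$. The group $E$ normalises $N$ and
$Q$, so $E\le L$. Also $N\le L$, and hence $V'\le VN\le L$. If $V'\le E$, then
$N=(V'\cap N)N_j$ would normalise $Q$, which it does not. So $V'\cap E=V$ by
maximality.

It remains to show that $E<L$ is free of degree $m$. The group $L$ acts on
$N/R$ by conjugation. Since $m\ge7$, it permutes the $m$ point stabilisers of
$N/R$, and $E$ is the stabiliser of $Q/R$. Hence $|L:E|=m$, and $N$ acts on
$L/E$ as $\Alt(m)$ with kernel $R$. Being normal in $G$, the group $N$
preserves every fibre of $G/E\to G/L$. It acts on the fibre over $gL$ as the
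alternating group, with kernel $gRg^{-1}$. By the definition of $L$,
different fibres have different kernels. So $N$ induces the full direct
product of these alternating groups.
\end{proof}

The next lemma shows that the distance between the two steps in (b) is itself
a source of loss.

\begin{lemma}\label{lem:parallel}
In case (b), every subgroup $W$ with $V'\le W\le L$ satisfies
\[
  \gamma(P(V,W))\ \gtrsim\ \log\min(m,|W:V'|)+\log\log2m .
\]
\end{lemma}

\begin{proof}
The map $gV\mapsto(gE,gV')$ from $W/V$ to $L/E\times W/V'$ is
$W$-equivariant. It is injective because $E\cap V'=V$. Both sides have
$m|W:V'|$ elements, so it is a bijection. Apply Lemma~\ref{lem:grid}.
\end{proof}

\subsection{Building the tower}

\begin{theorem}[Tower theorem]\label{thm:tower}
Every finite permutation group $G$ satisfies
\[
  w(G)\ \lesssim\ \gamma(G)\ \le\ 2w(G).
\]
\end{theorem}

\begin{proof}
If $G$ has $r$ orbits, Lemma~\ref{lem:basic}(i) gives
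\begin{equation}\label{eq:orbits}
  \max\Big(\log r,\ \max_Y\gamma(G^Y)\Big)\le\gamma(G)
  \le\log r+\max_Y\gamma(G^Y).
\end{equation}
So we may assume that $G$ is transitive and $H\ne G$. The upper bound is
Corollary~\ref{cor:add}.

\emph{The construction.} We build a tower in rounds $t=0,1,\dots$, starting
from $V_0=H$ and any maximal step $V_0<V_0'$. Round $t$ begins with a tower
built as far as $V_t$ and a maximal step $V_t<V_t'$, of degree $m$ say. It
extends the tower to a subgroup $V_{t+1}\ge V_t'$. There are three kinds of
round.

\begin{enumerate}[label=(\Alph*)]
\item Proposition~\ref{prop:max}(a) holds. Add the step $V_t<V_t'$ and put
$V_{t+1}=V_t'$. The cost is at most $\log q(V_{t+1})-\log q(V_t)$.
\end{enumerate}
Otherwise take $E<L$ from Proposition~\ref{prop:max}(b), and put
$a=|L:V_t'|=|E:V_t|$.
\begin{enumerate}[label=(\Alph*),start=2]
\item $a\le m$. Add the steps $V_t<E<L$, omitting the first if $a=1$. Put
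$V_{t+1}=W_t=L$. The cost is at most $\log a+\log\log2m$.
\item $a>m$. Take a chain of maximal steps from $V_t'$ to $L$. Let $V_{t+1}$
be its last member with $|V_{t+1}:V_t'|\le m$, and let $W_t$ be the next
member. Add the single step $V_t<V_{t+1}$, at cost at most $2\log m$. Put
$V_{t+1}'=W_t$.
\end{enumerate}
After a round of kind (A) or (B), stop if $V_{t+1}=G$, and otherwise choose
any maximal step $V_{t+1}<V_{t+1}'$. After a round of kind (C), the next
maximal step has already been chosen. The $V_t$ increase strictly, so the
process ends with a tower.

\emph{The cost.} Since $q$ is monotone, the rounds of kind (A) together cost
at most $\log q(G)$. This is $\lesssim\gamma(G)$ by~\eqref{eq:q}.

By Lemma~\ref{lem:parallel}, a round $t$ of kind (B) or (C) costs
$\lesssim\gamma(P(V_t,W_t))$. For kind (C) we use here that $|W_t:V_t'|>m$.
The steps $V_t<W_t$ may overlap, but only in consecutive rounds. Indeed,
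$W_t=V_{t+1}$ in kind (B), and $W_t=V_{t+1}'\le V_{t+2}$ in kind (C). So
Corollary~\ref{cor:add} applies to these steps for even $t$, and again for
odd $t$. It gives
\[
  \sum_{t\text{ of kind (B) or (C)}}\gamma(P(V_t,W_t))\le2\gamma(G).
\]
The whole tower therefore costs $\lesssim\gamma(G)$.
\end{proof}

\section{Lossless groups}
\label{sec:lossless}

\begin{theorem}[The loss of an ambient group]\label{thm:main}
There is an absolute constant $\eta>0$ such that, for every ambient group $G$
computable from $n$,
\[
  \eta\,w(G)-O(\log n)\ \le\ \Delta(G)\ \le\ 2w(G)+O(\log n).
\]
Moreover, some stochastic string has $\soph^G(x)\ge\eta\,w(G)-O(\log n)$. In
particular, $G$ is lossless if and only if it has $\poly(n)$ orbits and each
orbit carries a tower whose degrees $m_i$ satisfy
\[
  \prod_{\text{free steps}}\log2m_i\ \cdot\prod_{\text{other steps}}m_i\
  \le\ \poly(n),
\]
with one polynomial for all orbits.
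\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:comb} and~\ref{thm:tower}. The last condition
restates $w(G)=O(\log n)$.
\end{proof}

\begin{corollary}[Alternating factors are necessary]\label{cor:alt}
Let $m\ge7$, and suppose that $G$ has no composition factor $\Alt(k)$ with
$k>m$. Then
\[
  \Delta(G)\ \ge\ \eta\,n\,\frac{\log\log2m}{\log m}-O(\log n).
\]
So solvable ambient groups have $\Delta(G)=\Omega(n)$, and a lossless family
has, for large $n$, a composition factor $\Alt(k)$ with $k=2^{\Omega(n)}$.
\end{corollary}

\begin{proof}
Put $u=\log m$ and $\theta=\log(1+u)/u\le1$; this is a decreasing function of
$u$. If $V<W$ is free of degree $k$, then $\prod_F\Alt(F)$ is normal in
$G[V]$, so $k\le m$. Hence every step costs at least $\theta$ times the
logarithm of its degree. If there are $r$ orbits, one has at least $2^n/r$
points. So $w(G)\ge\log r+\theta(n-\log r)\ge\theta n$.

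For the last claim take $m$ as small as possible. A lossless family has
$\theta n=O(\log n)$. For large $n$ this excludes $u\le\sqrt n$. Then
$\log(1+u)\ge\frac12\log n$, and so $u=\Omega(n)$.
\end{proof}

\begin{example}\label{ex:groups}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item An iterated wreath product of boundedly many symmetric groups, of any
degrees with product $2^n$, is lossless.
\item The iterated wreath product of $d$ copies of $\Sym(2^{n/d})$ has
$\gamma=\Theta(d\log(1+n/d))$, by Corollary~\ref{cor:add} and
Lemma~\ref{lem:basic}(ii). It is lossless exactly when $d$ is bounded. So the
bound of Corollary~\ref{cor:alt} has the right order.
\item A primitive group has only one tower. Unless it contains $\Alt(X)$, it
has $w(G)=n$ and loses $\Theta(n)$ bits.
\item The group $\Sym(2^{n/2})\times\Sym(2^{n/2})$ on the grid loses
$\Theta(n)$ bits, by Lemma~\ref{lem:grid}. The wreath product of the same two
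groups is lossless and has $\log|G|\sim n2^{n-1}$.
\item Let $k=\lfloor\sqrt n\rfloor$ and $G=\Sym(2^{n-k})\wr\F_2^k$, with
$\F_2^k$ acting regularly on the blocks. Then $\log|G|\sim n2^n$, as for
$\Sym(X)$ itself. Yet $\Delta(G)=\Theta(\sqrt n)$. The lower bound comes from
Lemma~\ref{lem:other} applied to the action on the blocks, and the upper
bound from the tower with two steps.
\end{enumerate}
\end{example}

\section{Strong models}
\label{sec:strong}

To recover ordinary models, $G$ has to imitate one set at a time. To recover
strong models, it has to imitate all cells of a partition with a few orbit
partitions. We show that any block system with many large blocks prevents
this.

\subsection{Families that cut across symmetric partitions}

For a family $\cC$ of disjoint subsets of $X$, let $p_\cC$ be the partition
obtained by adding singletons. Given a partition $p$ and a number $t$, a
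\emph{coincidence} is an ordered pair of distinct strings that lie in one
member of $\cC$, and also in one cell of $p$ of size at most $2^t$. The
following proof uses the standard device of describing an enumerable list by
its length~\cite{GTV,V16}.

\begin{lemma}[Few coincidences]\label{lem:coinc}
Let $\cC$ be a non-empty family of disjoint sets of size $2^d$, with
$C(\cC)=O(\log n)$. Let $t,e,\varepsilon$ be non-negative integers of size
$O(n)$. Suppose that each $p\in\Par_G$ has at most $2^{e+d}|\cC|$
coincidences. Then there are $A\in\cC$ and $x\in A$ such that
$C(p_\cC,A)\le\varepsilon+O(\log n)$ and
\[
  h^G_{x,\varepsilon}(\alpha)>t\qquad\text{for all }
  \alpha\le\tfrac12(d-e-\varepsilon)-3 .
\]
\end{lemma}

\begin{proof}
Fewer than $2^{\varepsilon+1}$ members of $\Par_G$ have complexity at most
$\varepsilon$. They can be listed given $n$, $\varepsilon$ and their number.
By averaging, some $A\in\cC$ contains at most $D=2^{\varepsilon+1+e+d}$
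coincidences, summed over this list. The first such $A$ has the stated
complexity.

Suppose that a cell of size at most $2^t$ of a listed partition meets $A$ in
$u$ points. Then $u(u-1)\le D$, so $u\le2\sqrt D$. Fewer than $2^{\alpha+1}$
pairs $(p,B)$ have complexity at most $\alpha$. For
$\alpha=\frac12(d-e-\varepsilon)-3$, the cells in question therefore cover
fewer than $2^{\alpha+2}\sqrt D=2^{d-1/2}$ points of $A$. Let $x$ be any
other point of $A$.
\end{proof}

\begin{proposition}[Blocks obstruct strong models]\label{prop:blocks}
If some orbit of $G$ has a system of $a$ blocks of size $b$, then
$\log\min(a,b)\le12\,\Dstr(G)+O(\log n)$.
\end{proposition}

\begin{proof}
We may take the first orbit and block system maximising $\min(a,b)$, so that
they are computable from $n$. Let $d$ be the largest integer with
$4^d\le\min(a,b)$, and put $\delta=\Dstr(G)$. We may assume $d\ge1$. Let $\F$
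be the field with $2^d$ elements.

Label $4^d$ of the blocks by the points of the plane $\F^2$. In each of them,
label $2^d$ strings by the elements of $\F$. For a non-vertical line $\ell$ of
slope $\sigma$, let $A_\ell$ consist of the string labelled $\sigma$ in each
block on $\ell$. The $4^d$ sets $A_\ell$ are disjoint and have size $2^d$.
They form a family $\cC$ with $C(\cC)=O(\log n)$.

Put $t=d+\delta$, and let $p$ be the orbit partition of $U\le G$. All cells of
$p$ that meet a given block project onto the same $U$-orbit of blocks. If one
of these cells has size at most $2^t$, that orbit has at most $2^t$ blocks.
So at most $4^d2^t$ ordered pairs of labelled blocks are met by a common cell
of size at most $2^t$. The two strings of a coincidence lie in different
blocks. Two points lie on only one line, so each ordered pair of blocks
carries at most one coincidence. Hence $p$ has at most $2^{\delta+d}|\cC|$
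coincidences.

Apply Lemma~\ref{lem:coinc} with $e=\delta$ and
$\varepsilon=C(p_\cC)+\delta$. It gives $x\in A$ with
$\alpha_0:=C(p_\cC,A)\le\delta+O(\log n)$. Since $A$ is a cell of $p_\cC$ of
size $2^d$, the definition of $\delta$ gives
$h^G_{x,\varepsilon}(\alpha_0+\delta)\le t$. So
$\alpha_0+\delta>\frac12(d-\delta-\varepsilon)-3$, and therefore
$d\le6\delta+O(\log n)$. Finally, $\log\min(a,b)<2d+2$.
\end{proof}

\subsection{Strongly lossless groups}

\begin{theorem}[The strong loss]\label{thm:strong}
There is an absolute constant $\eta'>0$ such that, for every ambient group
$G$ computable from $n$,
\[
  \eta'\,s(G)-O(\log n)\ \le\ \Dstr(G)\ \le\ 2s(G)+O(\log n).
\]
In particular, a transitive family is strongly lossless if and only if, for
large $n$, it has a free step of degree at least $2^n/\poly(n)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By Theorem~\ref{thm:comb} and
Proposition~\ref{prop:blocks}, there is a positive
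$\delta=\Dstr(G)+O(\log n)$ such that $\gamma(G)\le3\delta$ and every block
system on every orbit has $\min(a,b)\le2^{12\delta}$. By~\eqref{eq:orbits}
and Theorem~\ref{thm:tower}, the number $r$ of orbits has
$\log r\le3\delta$, and each orbit $Y$ has $w(G^Y)\lesssim\delta$. It suffices
to show that $s(G^Y)\lesssim\delta$, and we may assume $|Y|>2^{12\delta}$.

In a cheapest tower for $G^Y$, take the step $V<W$ with
$|V:H|\le2^{12\delta}<|W:H|$. The blocks of $W$ have more than $2^{12\delta}$
points, so there are at most $2^{12\delta}$ of them. The degree of the step
is therefore at least $2^{-24\delta}|Y|$. If it is free, then
$s(G^Y)\le24\delta$. If not, its cost gives
$s(G^Y)\le\log|Y|\le w(G^Y)+24\delta$.

\emph{Upper bound.} Let $p$ be any partition and let $x\in A\in p$. Write
$s=s(G)$, and let $Y$ be the orbit of $x$. If $G^Y$ has no free step, use the
discrete partition. Its cell $\{x\}$ can be described in
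$\log r+\log|Y|+O(\log n)\le s+O(\log n)$ bits.

Otherwise let $V<W$ be the first free step of largest degree for $G^Y$. Let
$\pi$ send each point of $Y$ to its $V$-block, and let $b$ be the size of
these blocks. Let $F$ be the set of $V$-blocks inside the $W$-block of $x$.
Suppose that $x$ is the $k$th string of its own $V$-block, and let $\iota(y)$
be the $k$th string of the block $y\in F$. The number of $W$-blocks times $b$
is $2^{s(G^Y)}$. So the triple $(Y,F,k)$ can be described in $s+O(\log n)$
bits.

Let $U\le G$ consist of the elements preserving every set $\iota^{-1}(A')$
with $A'\in p$. Let $p'$ be its orbit partition on $X$, and let $B=Ux$. Then
$C(p')\le C(p)+s+O(\log n)$. Put $Z=\iota^{-1}(A)$. We have
$B\subseteq\pi^{-1}Z$, so $|B|\le b|A|\le2^s|A|$. Since the step is free, $U$
induces at least $\Alt(Z)$ on $Z$. So it has at most two orbits on $Z$, and
at most $2b$ orbits on $\pi^{-1}Z$. Naming $B$ among these gives
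$C(p',B)\le C(p,A)+2s+O(\log n)$.
\end{proof}

\begin{remark}
The lower bound used the defining inequality of $\Dstr$ only for partitions
of complexity $O(\log n)$. So $s(G)=O(\log n)$ is also necessary and
sufficient for $h^G_{x,\varepsilon}=\hstr_{x,\varepsilon}$ to hold up to
$O(\varepsilon+\log n)$ shifts, which is the accuracy
of~\cite[Theorem~5.1]{B26}.
\end{remark}

\begin{example}
The group $\Sym(2^{n/2})\wr\Sym(2^{n/2})$ is lossless, but it has
$\Dstr\ge n/24-O(\log n)$ by Proposition~\ref{prop:blocks}. The group
$\Sym(2)\wr\Sym(2^{n-1})$ is both lossless and strongly lossless.
\end{example}

\subsection{Linear symmetry}

Banerjee asks whether $h^{\GL}_x$ and $\hstr_{x,\varepsilon}$ can both be
small at a level where $h^{\GL}_{x,\varepsilon}$ is
large~\cite[Question~7.3]{B26}. Lemma~\ref{lem:coinc} shows that they can,
with a single model witnessing both upper bounds.

\begin{theorem}[Rigidity]\label{thm:GL}
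Let $G=\GL(n,2)$ with $n$ large, and let $1\le\varepsilon\le d\le n/3$ be
integers. There are a string $x$ and an $O(\log n)$-strong homogeneous model
$A\ni x$, with $\log|A|=d$ and $C(A)\le\varepsilon+O(\log n)$, such that
\[
  h^{\GL}_{x,\varepsilon}(\alpha)\ \ge\ n-2d-O(\log n)\qquad
  \text{for all }\alpha\le\tfrac12(d-\varepsilon)-5 .
\]
\end{theorem}

\begin{proof}
Put $k=d+\lceil4\log n\rceil+2$ and $t=n-k-d\ge0$, and write
$X=\F_2^k\times\F_2^{n-k}$. For each non-zero $u\in\F_2^k$, choose a
$d$-dimensional subspace $W_u\le\F_2^{n-k}$, uniformly and independently. Let
$\cC$ consist of all sets $\{u\}\times(v+W_u)$ with $u\ne0$. These are affine
subspaces avoiding $0$, so they are homogeneous~\cite[Section~6.2]{B26}. Also
$|\cC|=(2^k-1)2^t$.

Fix $p\in\Par_G$. Let $Z_u$ be the number of coincidences with first
component $u$, divided by $2^{n-k+d}$. The $Z_u$ are independent and lie in
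$[0,1]$. At most $2^{n-k}2^t$ ordered pairs with first component $u$ share a
cell of size at most $2^t$. A given non-zero vector lies in $W_u$ with
probability at most $2^{-t}$. So $\mathbb EZ_u\le2^{-d}$.

Put $\mu=(2^k-1)2^{-d}\ge n^4$. By~\eqref{eq:chernoff}, $\sum_uZ_u<8\mu$
except with probability at most $2^{-8n^4}$. Every subgroup of $\GL(n,2)$ is
generated by at most $n^2$ matrices, so $|\Par_G|\le2^{n^4}$. Hence, for some
choice of the $W_u$, every $p\in\Par_G$ has at most
$8\mu2^{n-k+d}=2^{3+d}|\cC|$ coincidences.

This property is decidable, so the first such family has $C(\cC)=O(\log n)$.
Its members are cells of $p_\cC$, and hence $O(\log n)$-strong. Apply
Lemma~\ref{lem:coinc} with $e=3$, noting that $t=n-2d-O(\log n)$.
\end{proof}

For example, take $d=\lfloor n/100\rfloor$ and
$\varepsilon=\lfloor d/4\rfloor$, with $n$ large. At the level $\alpha=d/3$,
both $h^{\GL}_x$ and $\hstr_{x,\varepsilon}$ are at most $0.01n$, while
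$h^{\GL}_{x,\varepsilon}$ is at least $0.97n$.

\begin{thebibliography}{99}

\bibitem{ANSTV} N.~Alon, I.~Newman, A.~Shen, G.~Tardos and N.~Vereshchagin.
Partitioning multi-dimensional sets in a small number of ``uniform'' parts.
\emph{European J. Combin.} 28 (2007), 134--144.

\bibitem{AF09} L.~Antunes and L.~Fortnow. Sophistication revisited.
\emph{Theory Comput. Syst.} 45 (2009), 150--161.

\bibitem{Ba81} L.~Babai. On the order of uniprimitive permutation groups.
\emph{Ann. of Math.} 113 (1981), 553--568.

\bibitem{Ba82} L.~Babai. On the order of doubly transitive permutation
groups. \emph{Invent. Math.} 65 (1982), 473--484.

\bibitem{B26} R.~Banerjee. Orbits as strong models: Kolmogorov structure
function under symmetry. arXiv:2609.40290, 2026.

\bibitem{Bo10} J.~Bourgain. The discretized sum-product and projection
theorems. \emph{J. Anal. Math.} 112 (2010), 193--236.

\bibitem{BW} J.~R.~Britnell and M.~Wildon. Orbit coherence in permutation
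groups. arXiv:1205.4960, 2012.

\bibitem{DM96} J.~D.~Dixon and B.~Mortimer. \emph{Permutation Groups}.
Springer, 1996.

\bibitem{GTV} P.~G\'acs, J.~Tromp and P.~Vit\'anyi. Algorithmic statistics.
\emph{IEEE Trans. Inform. Theory} 47 (2001), 2443--2463.

\bibitem{Gr20} B.~Green. On the width of transitive sets: bounds on matrix
coefficients of finite groups. \emph{Duke Math. J.} 169 (2020), 551--578.

\bibitem{M16} A.~Milovanov. Algorithmic statistics: normal objects and
universal models. In \emph{Computer Science in Russia (CSR 2016)}, Springer,
2016.

\bibitem{Py93} L.~Pyber. On the orders of doubly transitive permutation
groups, elementary estimates. \emph{J. Combin. Theory Ser. A} 62 (1993),
361--366.

\bibitem{Sc80} L.~L.~Scott. Representations in characteristic $p$. In
\emph{The Santa Cruz Conference on Finite Groups}, Proc. Sympos. Pure Math.
37, AMS, 1980, 319--331.

\bibitem{V16} N.~Vereshchagin. Algorithmic minimal sufficient statistics: a
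new approach. \emph{Theory Comput. Syst.} 58 (2016), 463--481.

\bibitem{VV04} N.~Vereshchagin and P.~Vit\'anyi. Kolmogorov's structure
functions and model selection. \emph{IEEE Trans. Inform. Theory} 50 (2004),
3265--3290.

\bibitem{VV10} N.~Vereshchagin and P.~Vit\'anyi. Rate distortion and
denoising of individual data using Kolmogorov complexity. \emph{IEEE Trans.
Inform. Theory} 56 (2010), 3438--3454.

\end{thebibliography}

\end{document}
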